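\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}_\rho}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\CL}{\mathrm{CL}}
\DeclareMathOperator{\re}{Re}

\title{The Unique Linear Equilibrium of\\ Closed-Loop Competition for Liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite-horizon game of Micheli, Muhle-Karbe and Neuman, in which $N$ identical agents trade on one signal and share their price impact. For every level of impact and every square-integrable signal, we show that there is exactly one closed-loop Nash equilibrium with constant linear feedback on positions. Here, the equilibrium property is required from all initial positions, and each agent may refrain from trading. Symmetry of the strategies is not assumed, and the equilibrium is explicit up to the positive root of a cubic. If the agents start from a common position and trading occurs, their welfare loss relative to a central planner lies strictly between $4/9$ and $1$ times the open-loop loss. In the mean-field scaling, the equilibrium then converges at the exact rate $N^{-1/2}$, whereas the open-loop error is $\mathcal{O}(N^{-1})$.
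\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 49N10, 91A15, 91A16, 91G10
\item[JEL Classification:] C73, C62, G11
\item[Keywords:] price impact, closed-loop Nash equilibrium, uniqueness, mean-field limit
\end{description}

\section{Introduction}

An investor who faces price impact should not jump to the portfolio suggested by a return forecast. With quadratic trading costs, it is optimal to move gradually towards an average of expected future targets \citep{GP16}. If several investors follow the same forecast, each of them also pays for the impact of the others. The resulting games are well understood when a deviation leaves the rivals' trades unchanged; see \citet{Voss22} and \citet{NV23} for such \emph{open-loop} equilibria.

In a \emph{closed-loop} equilibrium, the rivals respond to the positions that a deviation creates. \citet*{MMN23} study this form of competition for $N$ identical agents with an infinite horizon and an Ornstein--Uhlenbeck signal. Their main theorem provides a symmetric linear equilibrium when price impact is sufficiently small. The proof combines symbolic computations with the implicit function theorem, and the accompanying uniqueness statement concerns small impact and a symmetric ansatz. They compare this equilibrium numerically with the open-loop and central-planner solutions, and leave its many-player limit as an open problem. More recently, \citet{FB26} have constructed affine closed-loop equilibria without a smallness condition, in a finite-horizon game with transient impact and heterogeneous beliefs.

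Uniqueness raises a difficulty that is specific to the infinite horizon. On a finite horizon, the feedback coefficients solve differential equations with a terminal condition. In the stationary case they solve coupled algebraic Riccati equations, which can have several stabilizing solutions even for a scalar state \citep{Engwerda05}. Uniqueness criteria for scalar states go back to \citet{Lockwood96}. In the present game the state contains all $N$ positions, and a linear rule has $N^2$ unknown feedback coefficients.

In this paper, we determine all linear equilibria of the game. We require the equilibrium property from every vector of initial positions, and we allow each agent not to trade at all. For all parameter values and all square-integrable signals, there is then exactly one linear equilibrium. It turns out to be symmetric, and its coefficients are explicit functions of the positive root of a cubic. The option not to trade cannot be omitted: without it, we construct an asymmetric equilibrium. Our uniqueness result does not cover nonlinear rules or agents with different preferences.

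For a common initial position, the solution also answers two questions that \citet{MMN23} examine numerically. First, closed-loop competition improves on open-loop competition whenever there is trading, but it always removes less than $5/9$ of the welfare loss. Second, both equilibria converge to the same mean-field model. The closed-loop error has exact order $N^{-1/2}$, whereas the open-loop error is $\mathcal{O}(N^{-1})$. For comparison, the finite-player term in the closed-loop bounds of \citet{FB26} is of order $N^{-1}$; in their model each trader keeps an individual execution cost in the limit. That dynamic strategic trading can slow down convergence to the competitive outcome was found in a different market model by \citet{Vayanos99}.

Most of the work goes into proving symmetry. The proof takes place in the frequency domain and borrows three classical tools. The first is the optimality identity of \citet{Kalman64}, which \citet*{HZZ22} apply to inverse problems for games. The second is the logarithmic integral of \citet{Bode45}, in a version that allows for zeros and poles in the right half-plane as in \citet{FL85}. The third is the symmetrization of a root of a matrix function by integrating the inverse of that function, an idea from the theory of operator pencils \citep{VM74,Markus88}. We derive each of them in the form in which it is used.

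Section~\ref{s:model} describes the game and Section~\ref{s:main} states the main theorem. Section~\ref{s:comp} contains the welfare comparison and the mean-field limit. Section~\ref{s:heur} explains the idea of the proof, which is carried out in Section~\ref{s:proofs}. The appendix contains the remaining proofs.

\section{Model}\label{s:model}

\subsection{Financial Market}

We use the model of \citet{MMN23}, but allow for a general signal. Fix a filtered probability space satisfying the usual conditions and a discount rate $\rho>0$, and set $s=\rho/2$. Let $\A$ be the Hilbert space of progressively measurable processes with finite norm $\|\cdot\|$ for the inner product
\[
\langle X,Y\rangle=\mathbb{E}\Big[\int_0^\infty e^{-\rho t}X_tY_t\,dt\Big].
\]
Processes that agree $\mathbb{P}\otimes dt$-almost everywhere are identified. The drift of the unaffected price of the risky asset is an arbitrary signal $\mu\in\A$. The original model corresponds to
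\begin{equation}\label{eq:OU}
d\mu_t=-\beta\mu_t\,dt+\sigma\,dW_t,\qquad \beta,\sigma>0.
\end{equation}

\subsection{Agents}

There are $N\ge2$ agents. Agent $n$ starts from $x_n\in\R$, trades at a rate $\dot\varphi^n\in\A$, and holds $\varphi^n_t=x_n+\int_0^t\dot\varphi^n_\tau\,d\tau$ shares. Then $\varphi^n\in\A$ as well, by Lemma~\ref{l:ops} below. The execution price is shifted by $\lambda$ times the aggregate trading rate, and agent $n$ maximizes
\begin{equation}\label{eq:J}
J^n=\langle\mu,\varphi^n\rangle-\frac{\gamma}{2}\|\varphi^n\|^2-\lambda\Big\langle\dot\varphi^n,\sum_{j=1}^N\dot\varphi^j\Big\rangle,\qquad \gamma,\lambda>0.
\end{equation}
We write $\varphi=(\varphi^1,\dots,\varphi^N)^\top$ and $\bar\varphi=\frac1N\sum_n\varphi^n$. The unit vectors of $\R^N$ are $e_1,\dots,e_N$, their sum is $\one$, and $\Pi=\one\one^\top/N$. A scalar added to a matrix or operator stands for that multiple of the identity.

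\subsection{Nash Equilibrium}

\begin{definition}[Linear Rules]
A \emph{linear rule} consists of a constant matrix $K\in\R^{N\times N}$ and a process $\zeta\in\A^N$, neither depending on the initial positions. It prescribes
\[
\dot\varphi_t=\zeta_t-K\varphi_t .
\]
It is \emph{admissible} if $\dot\varphi\in\A^N$ for all initial positions $x\in\R^N$, or equivalently, if all eigenvalues of $K+s$ have positive real part.
\end{definition}

No sign or symmetry conditions are imposed on $K$ or $\zeta$. When agent $n$ deviates, each agent $j\ne n$ continues to trade at the rate $\zeta^j_t-e_j^\top K\varphi_t$, evaluated at the new positions.

\begin{definition}[Linear Closed-Loop Equilibrium]\label{d:eq}
An admissible linear rule is a \emph{linear closed-loop equilibrium} if, for every $x\in\R^N$, no agent $n$ can increase $J^n$
\begin{itemize}
\item[(i)] by switching to a rate in $\A$ for which the resulting rates of the other agents belong to $\A$, or
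\item[(ii)] by never trading.
\end{itemize}
\end{definition}

Condition (i) includes all the admissible feedback deviations of \citet[Definition~2.4]{MMN23}; see also Remark~\ref{r:markov}. The payoff in (ii) is $\langle\mu,x_n\rangle-\gamma x_n^2/(2\rho)$, whatever the others do. Condition (ii) only excludes rules under which an agent accepts less than this payoff in order to keep the \emph{other} agents' positions integrable.

\section{Main Results}\label{s:main}

Set $\varepsilon=N\lambda\rho^2/(2\gamma)$ and consider the cubic
\begin{equation}\label{eq:cubic}
\Phi(r)=N(N-1)r^3+(3N-1)r^2-2(N-1)r-1-\varepsilon(1-r)(1+Nr).
\end{equation}
Its coefficients change sign once, and $\Phi(0)<0<N^2=\Phi(1)$. It therefore has exactly one positive root $r$, and $r\in(0,1)$. Define the two trading speeds
\begin{equation}\label{eq:mk}
\begin{aligned}
m&=\sqrt{s^2+\frac{\gamma}{2N\lambda}\,\frac{1+(2N-1)r}{1+Nr}}-s,\\
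k&=\sqrt{s^2+\frac{\gamma}{2N\lambda}\big(N+1+(N-1)r\big)}-s,
\end{aligned}
\end{equation}
which satisfy $0<m<k$, and set
\[
c=\frac{k+(N-1)m}{N},\qquad \vartheta=\frac{N(1+r)}{1+(2N-1)r}\in(1,N).
\]
The quadratic
\[
Q(y)=\big((N+1)y+m(N+\vartheta)\big)(y+c)+(\vartheta-1)(c+\rho)y
\]
satisfies $Q(-c)<0<Q(0)$. Hence its roots are $-\nu_1$ and $-\nu_2$ with $0<\nu_1<c<\nu_2$.

\begin{theorem}[Existence and Uniqueness]\label{t:main}
For all $N\ge2$, all $\lambda,\gamma,\rho>0$ and all $\mu\in\A$, there is exactly one linear closed-loop equilibrium. It is given by
\begin{equation}\label{eq:rule}
\dot\varphi^n_t=m\big(\mathrm{Aim}_t-\bar\varphi_t\big)-k\big(\varphi^n_t-\bar\varphi_t\big),\qquad n=1,\dots,N,
\end{equation}
where
\[
\mathrm{Aim}_t=\mathbb{E}\Big[\int_0^\infty w(\tau)\,\frac{\mu_{t+\tau}}{\gamma}\,d\tau\,\Big|\,\mathcal{F}_t\Big]
\]
for the probability density
\[
w(\tau)=\frac{\gamma\,e^{-\rho\tau}}{\lambda m(N+1)}\cdot\frac{(c-\nu_1)e^{-\nu_1\tau}+(\nu_2-c)e^{-\nu_2\tau}}{\nu_2-\nu_1}.
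\]
\end{theorem}

The proof is given in Section~\ref{s:proofs}. The average position tracks the aim portfolio at speed $m$, while differences between agents decay at the higher speed $k$. The aim portfolio discounts future signals with a mixture of two exponentials, where a single agent would use one.

\begin{remark}
For the signal \eqref{eq:OU} and a common initial position, \eqref{eq:rule} becomes $\dot\varphi^n_t=M_{rate}(M_{aim}\mu_t/\gamma-\varphi^n_t)$, with $M_{rate}=m$ and
\begin{equation}\label{eq:aim}
\frac1{M_{aim}}=\frac{\lambda m\,Q(\beta+\rho)}{\gamma(\beta+\rho+c)}=1+\frac{\lambda\beta m}{\gamma}\Big(N+1+\frac{(\vartheta-1)c}{\beta+\rho+c}\Big).
\end{equation}
This is the form obtained for small $\lambda$ by \citet[Theorem~3.1]{MMN23}. Their formula for the equilibrium value is computed from this form alone, so it holds for every $\lambda>0$.
\end{remark}

The next result, proved in Appendix~\ref{a:example}, shows that uniqueness fails if agents are denied the option not to trade.

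\begin{proposition}\label{p:example}
Let $\lambda=1$, $\gamma=2$, $\mu=0$ and $\rho=2/\sqrt{N-1}$. For all sufficiently large $N$, there is an asymmetric admissible linear rule that satisfies condition (i) of Definition~\ref{d:eq} for every $x\in\R^N$.
\end{proposition}

\section{Comparison to Cooperative and Open-Loop Play}\label{s:comp}

In this section, all agents start from the same position $x_0\in\R$. We assume $\mu\ne\gamma x_0$ in $\A$, since otherwise nobody trades. In each of the models below, the agents share one trading rate $u$ and one value $J$. The superscript $\CL$ refers to Theorem~\ref{t:main}. All proofs are in Appendix~\ref{a:comp}.

\subsection{Central Planner and Open-Loop Equilibrium}

The central planner ($\CP$) maximizes $\frac1N\sum_nJ^n$. In the open-loop equilibrium ($\OL$), each agent optimizes against fixed trading processes of the others. For $q>0$, let $m_q$ be the positive solution of
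\[
\lambda q\,m_q(m_q+\rho)=\gamma.
\]
For the signal \eqref{eq:OU}, both benchmarks have $M_{rate}=m_q$ and $1/M_{aim}=1+\beta/(m_q+\rho)$. Here $q=2N$ for the planner and $q=N+1$ for the open-loop equilibrium \citep[Sections~4.1--4.2]{MMN23}.

\subsection{Comparison}

\paragraph{Trading Rates and Aim Portfolios}
In the calibration of \citet{MMN23}, the closed-loop values of $M_{rate}$ and $M_{aim}$ both lie between the two benchmarks. The first ordering holds for all parameters, but the second does not.

\begin{proposition}\label{p:order}
For the signal \eqref{eq:OU},
\[
M^{\CP}_{rate}<M_{rate}<M^{\OL}_{rate},\qquad M^{\CP}_{rate}M^{\CP}_{aim}<M_{rate}M_{aim}<M^{\OL}_{rate}M^{\OL}_{aim}.
\]
With the other parameters fixed, $M_{aim}>M^{\OL}_{aim}$ for all sufficiently large $\beta$.
\end{proposition}

\paragraph{Performance}
The welfare ranking does not depend on the dynamics of the signal.

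\begin{theorem}\label{t:welfare}
For all $N\ge2$, all $\lambda,\gamma,\rho>0$, a common initial position $x_0$ and every signal $\mu\ne\gamma x_0$ in $\A$, we have $J^{\OL}<J^{\CL}<J^{\CP}$ and
\[
\frac49<\Big(\frac{(N+1)r}{2+(N-1)r}\Big)^2\le\frac{J^{\CP}-J^{\CL}}{J^{\CP}-J^{\OL}}<1 .
\]
\end{theorem}

\paragraph{Mean-Field Limit}
Now give each agent mass $1/N$, so that $\lambda$ in \eqref{eq:J} is replaced by $\lambda/N$. In the limiting model, a representative agent takes the execution price as given. We call $u^\infty\in\A$ a \emph{mean-field equilibrium} if $\dot\varphi=u^\infty$ maximizes
\[
\langle\mu,\varphi\rangle-\frac\gamma2\|\varphi\|^2-\lambda\langle\dot\varphi,u^\infty\rangle
\]
over scalar rates $\dot\varphi\in\A$, with $\varphi_0=x_0$. We denote the maximum by $J^\infty$.

\begin{theorem}\label{t:mf}
Fix $\lambda,\gamma,\rho>0$, a common initial position $x_0$ and a signal $\mu\ne\gamma x_0$ in $\A$. There is a unique mean-field equilibrium. The $N$-agent equilibria with impact parameter $\lambda/N$ satisfy
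\[
\|u^{\CL}_N-u^\infty\|\le\frac{\|u^\infty\|}{\sqrt N},\qquad \|u^{\OL}_N-u^\infty\|\le\frac{\|u^\infty\|}{N},\qquad N\ge2.
\]
As $N\to\infty$, both $\sqrt N\,\|u_N^{\CL}-u^\infty\|$ and $\sqrt N\,(J_N^{\CL}-J^\infty)$ converge to finite, strictly positive limits, whereas $J_N^{\OL}-J^\infty=\mathcal{O}(1/N)$.
\end{theorem}

The slower rate comes from the speed $k$, which grows like $\sqrt N$ in this scaling. One agent's trade then prompts a combined response of the others that is of order $\sqrt N$ times as large.

\section{Heuristics for the Uniqueness Result}\label{s:heur}

This section is only a guide to the proofs. Under a linear rule, an agent who buys more changes the later trades of the others. She therefore perceives an additional price impact, a dynamic conjectural variation in the sense of \citet{Dockner92}. If $K$ is symmetric across agents, there are only two modes: the average position and the deviations from it. The first-order condition gives one equation per mode, and the ratio of these equations is the cubic \eqref{eq:cubic}.

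For general $K$, each agent perceives a different impact. We attach to agent $n$ a single number $k_n$, the speed at which she unwinds her position when the aggregate order flow vanishes. The aggregate flow $U_n$ caused by giving her one share depends on $n$ only through $k_n$ (Lemma~\ref{l:energy}). Conversely, optimality expresses $k_n$ as a logarithmic integral of $U_n$ (Lemma~\ref{l:bode}). So all the $k_n$ solve the same scalar fixed-point problem. A pointwise bound on $U_n$ (Lemma~\ref{l:point}) controls the derivative of the logarithm and forces them to coincide.

\section{Proofs}\label{s:proofs}

Dividing \eqref{eq:J} by $\lambda$ replaces $(\lambda,\gamma,\mu)$ by $(1,\gamma/\lambda,\mu/\lambda)$. This changes neither the equilibria nor the rule \eqref{eq:rule}. Throughout this section, we therefore assume $\lambda=1$.

\subsection{Proof of Theorem~\ref{t:main}}

The central step is the following lemma, which is proved in Section~\ref{ss:sym}.

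\begin{lemma}[Symmetry]\label{l:sym}
If $(K,\zeta)$ is a linear closed-loop equilibrium, then $K+s=M\Pi+\kappa(1-\Pi)$ for some $M,\kappa>0$.
\end{lemma}

We begin with some operators on $\A$. For $y\ge0$, set $(\I_yX)_t=\int_0^te^{-y(t-\tau)}X_\tau\,d\tau$. By Fubini's theorem, the adjoint is
\[
(\I_y^*X)_t=\mathbb{E}\Big[\int_0^\infty e^{-(y+\rho)\tau}X_{t+\tau}\,d\tau\,\Big|\,\mathcal{F}_t\Big].
\]

\begin{lemma}\label{l:ops}
For $y,y'\ge0$, we have $\|\I_y\|\le1/(y+s)$ and
\begin{equation}\label{eq:res}
\I_y-\I_{y'}=(y'-y)\I_y\I_{y'},\qquad \I_y^*+\I_{y'}=(y+y'+\rho)\I_y^*\I_{y'} .
\end{equation}
Moreover, $\I_y^*$ is injective and
\begin{equation}\label{eq:disc}
(y+s)\|\I_y^*X\|^2\le\langle\I_y^*X,X\rangle,\qquad X\in\A .
\end{equation}
\end{lemma}

\begin{proof}
The norm bound is Young's inequality applied to $e^{-st}X_t$. The first identity follows by convolving the two kernels. For the second, integrate the derivative of $e^{-\rho t}(\I_yX)_t(\I_{y'}X')_t$ over $[0,\infty)$ and take expectations. With $y'=y$, it shows that $1-2(y+s)\I_y$ is an isometry. The adjoint of this operator is thus a contraction, which is \eqref{eq:disc}. Finally, $\I_y^*X=0$ implies $0=\langle X,\I_yX\rangle=(y+s)\|\I_yX\|^2$, so $X=0$.
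\end{proof}

Next, let $(K,\zeta)$ be admissible and set $L=K+s$. Let $V_n$ be the unique solution of the Lyapunov equation
\begin{equation}\label{eq:lyap}
L^\top V_n+V_nL=\gamma e_ne_n^\top+K^\top(e_n\one^\top+\one e_n^\top)K .
\end{equation}
It is a symmetric matrix. Define $\delta_n=V_ne_n-K^\top(e_n+\one)$. If $\dot\varphi=-K\varphi+e_nv$, then \eqref{eq:lyap} gives
\begin{equation}\label{eq:square}
e^{\rho t}\frac{d}{dt}\Big(\frac{e^{-\rho t}}{2}\varphi^\top V_n\varphi\Big)=-\frac\gamma2(\varphi^n)^2-\dot\varphi^n\,\one^\top\dot\varphi+v^2+v\,\delta_n^\top\varphi .
\end{equation}

\begin{lemma}\label{l:foc}
An admissible rule satisfies condition (i) of Definition~\ref{d:eq} for all $x$ if and only if, for every $n$, $\delta_n=0$ and the first variation of $J^n$ vanishes for $x=0$. If it satisfies condition (ii) for all $x$, then $\frac\gamma\rho e_ne_n^\top-V_n$ is positive semidefinite.
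\end{lemma}

\begin{proof}
The deviations in (i) are exactly those of the form $\dot\varphi=\zeta-K\varphi+e_nv$ with $v\in\A$. The payoff $J^n$ is a quadratic form in $(x,\zeta,\mu,v)$. By \eqref{eq:square}, for $\zeta=0$ and $\mu=0$ it equals
\[
-\tfrac12x^\top V_nx-\|v\|^2-\langle v,\delta_n^\top\varphi\rangle .
\]
For general $(\zeta,\mu)$, the first variation at $v=0$ is therefore its value for $x=0$ minus $\langle v,\delta_n^\top e^{-K\cdot}x\rangle$. It vanishes for all $x$ if and only if the two stated conditions hold. In that case the part of $J^n$ that is quadratic in $v$ is $-\|v\|^2$, so $v=0$ is optimal.

For the last claim, apply (ii) at $\tau x$, divide by $\tau^2$, and let $\tau\to\infty$.
\end{proof}

\begin{remark}\label{r:markov}
For the signal \eqref{eq:OU} and $\zeta=\bar a\mu$ with $\bar a\in\R^N$, it suffices to test (i) against linear feedback functions of $(\mu_t,\varphi_t)$. Indeed, the first variation is $\langle\Xi,v\rangle$, where $\Xi_t$ is a fixed linear function of $(\mu_t,\varphi_t)$ by the Markov property. Adding $\tau$ times this function to agent $n$'s rule is admissible for small $\tau$ and gains $\tau\|\Xi\|^2+\mathcal{O}(\tau^2)$. Hence $\Xi=0$.
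\end{remark}

We now rewrite the condition $\delta_n=0$ in terms of the rational functions
\[
G(z)=(z+L)^{-1},\quad g_n=e_n^\top Ge_n,\quad h_n=\one^\top Ge_n,\quad p(z)=s^2-z^2 .
\]

\begin{lemma}\label{l:id}
With the row vector $C_n=(Ge_n)^\top V_n+(z+s)(g_n\one+h_ne_n)^\top$,
\begin{equation}\label{eq:id}
\delta_n^\top+C_n\,(L-z)=\gamma g_ne_n^\top+p\,(g_n\one+h_ne_n)^\top .
\end{equation}
In particular, if $L\xi=\ell\xi$, then
\begin{equation}\label{eq:mode}
\delta_n^\top\xi=\gamma g_n(\ell)\xi_n-(\ell^2-s^2)\big(g_n(\ell)\one^\top\xi+h_n(\ell)\xi_n\big).
\end{equation}
\end{lemma}

\begin{proof}
Write the left side of \eqref{eq:lyap} as $(L^\top+z)V_n+V_n(L-z)$, and multiply from the left by $(Ge_n)^\top$. Since $KG=1-(z+s)G$, this gives
\[
e_n^\top V_n+(Ge_n)^\top V_n(L-z)=\gamma g_ne_n^\top+(e_n+\one)^\top K-(z+s)(g_n\one+h_ne_n)^\top K .
\]
Inserting $K=(L-z)+(z-s)$ in the last term yields \eqref{eq:id}. For \eqref{eq:mode}, take $z=\ell$ and multiply by $\xi$.
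\end{proof}

\begin{lemma}\label{l:cubic}
Let $L=M\Pi+\kappa(1-\Pi)$ with $M,\kappa>0$. Then $\delta_1=\dots=\delta_N=0$ if and only if $M=m+s$ and $\kappa=k+s$. Moreover,
\begin{equation}\label{eq:rel}
r=\frac{m+s}{k+s},\qquad \frac{\gamma}{\lambda}=m(m+\rho)(N+\vartheta),\qquad \vartheta=1+\frac{k-c}{c+m+\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Here $h_n=\frac1{z+M}$ and $g_n=\frac1{N(z+M)}+\frac{N-1}{N(z+\kappa)}$. With $t=M/\kappa>0$,
\[
\frac{h_n(M)}{g_n(M)}=\frac{N(1+t)}{1+(2N-1)t},\qquad \frac{h_n(\kappa)}{g_n(\kappa)}=\frac{2N}{N+1+(N-1)t}.
\]
Apply \eqref{eq:mode} to $\xi=\one$ and to $\xi\perp\one$, and use $s^2=\gamma\varepsilon/(2N)$. It follows that all $\delta_n$ vanish if and only if
\[
M^2=\frac{\gamma}{2N}\Big(\varepsilon+\frac{1+(2N-1)t}{1+Nt}\Big),\qquad \kappa^2=\frac{\gamma}{2N}\big(\varepsilon+N+1+(N-1)t\big).
\]
These two expressions are compatible with $M=t\kappa$ if and only if
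\[
t^2\big(\varepsilon+N+1+(N-1)t\big)(1+Nt)-\varepsilon(1+Nt)-1-(2N-1)t=0 .
\]
The left side equals $(1+t)\Phi(t)$, so this means $t=r$. The first two relations in \eqref{eq:rel} follow. The third follows from $h_n/g_n=(z+\kappa)/(z+c+s)$, evaluated at $z=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemmas~\ref{l:sym}, \ref{l:foc} and~\ref{l:cubic}, the only possible feedback matrix is $K=m\Pi+k(1-\Pi)$, and it satisfies $\delta_n=0$ for all $n$. Fix this $K$. It remains to determine $\zeta$.

Suppose that agent $n$ changes her realized trading rate by $X\in\A$. The positions of the others all change by the same amount, and the total change $Y$ solves $\dot Y=-cY+(k-c)\I_0X$ with $Y_0=0$. Hence their total trading rate changes by $RX$, where
\[
R=(k-c)\I_c .
\]
This operator is bounded. Every rate in $\A$, including zero, is therefore a deviation of type (i), so that (i) implies (ii). The first variation of $J^n$ vanishes if and only if
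\begin{equation}\label{eq:FOC}
\I_0^*(\mu-\gamma\varphi^n)=\lambda\Big(\sum_{j}\dot\varphi^j+(1+R^*)\dot\varphi^n\Big).
\end{equation}
By Lemma~\ref{l:foc}, $(K,\zeta)$ is an equilibrium exactly when \eqref{eq:FOC} holds for all $n$ with $x=0$.

For $x=0$ we have $\varphi^n=\I_0\dot\varphi^n$. The difference $(X^n)_n$ of two solutions $\dot\varphi$ of \eqref{eq:FOC} then satisfies
\[
\sum_n\Big(\gamma\|\I_0X^n\|^2+\|X^n\|^2+\langle R^*X^n,X^n\rangle\Big)+\Big\|\sum_nX^n\Big\|^2=0 .
\]
It vanishes by \eqref{eq:disc}. So there is at most one possible $\zeta=\dot\varphi+K\varphi$.

To find it, try $\zeta=\bar\zeta\one$ with $\bar\zeta\in\A$. Then $\varphi^n=\I_m\bar\zeta$ and $\dot\varphi^n=(1-m\I_m)\bar\zeta$. By \eqref{eq:res} and \eqref{eq:rel},
\[
\gamma\I_0^*\I_m=m(N+\vartheta)(\I_0^*+\I_m),\qquad R^*\I_m=(\vartheta-1)(\I_c^*+\I_m).
\]
The terms with $\I_m$ in \eqref{eq:FOC} cancel, and what remains is
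\[
\big(N+1+m(N+\vartheta)\I_0^*+(\vartheta-1)(c+\rho)\I_c^*\big)\bar\zeta=\I_0^*\mu .
\]
By \eqref{eq:res}, operators $\I_\nu^*$ with distinct indices multiply like the functions $1/(y+\nu)$. The operator on the left corresponds to $Q(y)/(y(y+c))$. The partial fraction decomposition of $(y+c)/Q(y)$ therefore provides the solution
\[
\bar\zeta=\frac{(c-\nu_1)\I_{\nu_1}^*\mu+(\nu_2-c)\I_{\nu_2}^*\mu}{(N+1)(\nu_2-\nu_1)}=m\,\mathrm{Aim}.
\]
Finally, $w$ is positive and its integral is $\gamma(\rho+c)/(mQ(\rho))$. This equals one by \eqref{eq:rel}, because $Q(\rho)=(\rho+c)(m+\rho)(N+\vartheta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:sym}}\label{ss:sym}

Fix a linear closed-loop equilibrium $(K,\zeta)$, so that $\delta_n=0$ for all $n$. Let $\Cp=\{\re z\ge0\}$ be the closed right half-plane. For functions on the imaginary axis $z=i\omega$, write
\[
\int F=\frac1{2\pi}\int_\R F(i\omega)\,d\omega,\qquad \|F\|_2^2=\int|F|^2 .
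\]
On this axis, $p=|z+s|^2>0$, and $F(-z)=\overline{F(z)}$ for every rational $F$ with real coefficients. By Cauchy's theorem, $\int F=0$ if $F=\mathcal{O}(|z|^{-2})$ is rational and has no poles in $\Cp$, or no poles in $-\Cp$. Define
\[
U_n=(z+s)h_n-1=-\one^\top KGe_n,\qquad d_n=\gamma+p\,\frac{h_n}{g_n},
\]
\[
H=\operatorname{diag}(d_1,\dots,d_N)+p\,\one\one^\top,\qquad a=\frac{2\gamma}{p},\qquad b=\sqrt{s^2+2\gamma}.
\]

\begin{lemma}\label{l:fact}
\begin{itemize}
\item[(i)] The function $g_n$ has no zeros in $\Cp$.
\item[(ii)] On the imaginary axis,
\begin{equation}\label{eq:kalman}
\re d_n=\frac\gamma2+\frac1{|g_n|^2},\qquad |g_nd_n|^2=2\gamma+p\,|1+U_n|^2 .
\end{equation}
\item[(iii)] The function $d_n$ has exactly one zero $\kappa_n$ in $\Cp$. It is simple and real, and $k_n:=\kappa_n-s>0$. Moreover, $d_n>0$ on $[0,\kappa_n)$ and $d_n<0$ on $(\kappa_n,\infty)$.
\item[(iv)] $H(z)=C(z)(L-z)$, where $C$ is a rational matrix function such that neither $C$ nor $C^{-1}$ has poles in $\Cp$.
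\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $L_0=L-e_ne_n^\top K$, which describes the dynamics when agent $n$ does not trade. The matrix $S=\frac\gamma\rho e_ne_n^\top-V_n$ is positive semidefinite by Lemma~\ref{l:foc}. Taking $v=e_n^\top K\varphi$ in \eqref{eq:square} gives
\[
L_0^\top S+SL_0=2K^\top e_ne_n^\top K .
\]
Suppose that $L_0\xi=\ell\xi$ with $\xi\ne0$ and $\re\ell\le0$. Then $|e_n^\top K\xi|^2=(\re\ell)\,\xi^*S\xi\le0$. Hence $L\xi=\ell\xi$, which contradicts admissibility. The claim follows because, by Cramer's rule, $g_n=\det(z+L_0)/((z+s)\det(z+L))$.

(ii) Since $\delta_n=0$, we have $C_ne_n=(e_n+\one)^\top KGe_n+(z+s)(g_n+h_n)=2$. Multiplying \eqref{eq:id} from the right by $G(-z)e_n$ thus yields Kalman's identity
\[
2=\gamma|g_n|^2+2p\re(\bar g_nh_n)
\]
on the imaginary axis. Both formulas follow, using $g_nd_n=\gamma g_n+ph_n$ and $p|h_n|^2=|1+U_n|^2$.

(iii) By (i), $d_n$ has no poles in $\Cp$. For $\tau\in[0,1]$, the function $\tau d_n+(1-\tau)(1-z^2)$ has positive real part on the imaginary axis. It is asymptotic to $-z^2$ at infinity, uniformly in $\tau$. By the argument principle, $d_n$ has as many zeros in $\Cp$ as $1-z^2$, namely one. The rest follows from $d_n(s)=\gamma>0$ and $d_n(+\infty)=-\infty$.

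(iv) By \eqref{eq:id}, the factorization holds for the matrix $C$ with rows $C_n/g_n$, which has no poles in $\Cp$. On the imaginary axis, $H$ has positive definite Hermitian part, and $-H/z^2\to1+\one\one^\top$ at infinity. The homotopy $\tau H+(1-\tau)(1-z^2)$ shows as before that $\det H$ has exactly $N$ zeros in $\Cp$. These are accounted for by $\det(L-z)$, so $\det C$ has none.
\end{proof}

The next lemma shows that $U_n$ depends on the agent only through $k_n$. For $y\geq 0$, set $E_y(z)=y/(z+s+y)$.

\begin{lemma}\label{l:energy}
For $x\in\R^N$, let $U=\sum_nx_nU_n$, $E=\sum_nx_nE_{k_n}$ and $Y_n=e_n^\top Gx-x_n/(z+\kappa_n)$. Then
\begin{equation}\label{eq:energy}
\frac\gamma2\sum_n\|Y_n\|_2^2+\|U\|_2^2\le\|U\|_2\|E\|_2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:L2}
\|U_n\|_2^2\le\frac{k_n^2}{2\kappa_n}<\frac{k_n}2,\qquad \|U_n-U_j\|_2\le\big|\sqrt{k_n}-\sqrt{k_j}\big| .
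\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:fact}(iv), $H(-z)G(z)x=C(-z)x$ has no poles in $-\Cp$. Its $n$th entry is
\[
d_n(-z)Y_n(z)+(s-z)U(z)+x_n\frac{d_n(-z)}{z+\kappa_n}+(s-z)\one^\top x .
\]
The last two terms have no poles in $-\Cp$, because $d_n(\kappa_n)=0$. So the sum of the first two terms has none either. This sum is bounded at infinity, since $Y_n=\mathcal{O}(|z|^{-2})$ and $U=\mathcal{O}(|z|^{-1})$. Multiplying it by $Y_n(-z)$ and integrating gives
\[
\int\bar d_n|Y_n|^2+\int U\,\overline{(z+s)Y_n}=0 .
\]
Sum over $n$ and take real parts. Since $(z+s)\sum_nY_n=U+E$ and $\re d_n\ge\gamma/2$, we obtain \eqref{eq:energy}. In particular, $\|U\|_2\le\|E\|_2$.

Now take $x=e_n$ and $x=e_n-e_j$. The bounds \eqref{eq:L2} follow from $\|E_y\|_2^2=y^2/(2(s+y))$ and
\[
\|\partial_yE_y\|_2^2=\int\frac{s^2+\omega^2}{((s+y)^2+\omega^2)^2}=\frac{(s+y)^2+s^2}{4(s+y)^3}\le\frac1{4y}.\qedhere
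\]
\end{proof}

Conversely, $k_n$ can be recovered from $U_n$. Let $\mathcal{U}$ be the space of rational functions with real coefficients that vanish at infinity and have no poles in $\Cp$. For $U\in\mathcal{U}$, define
\[
\Psi(U)=\int\Big(\log\big(|1+U|^2+a\big)-2\re U\Big).
\]

\begin{lemma}\label{l:bode}
We have $\Psi(U_n)=2k_n$ and $\kappa_n<b$ for all $n$. Moreover,
\begin{equation}\label{eq:Psilow}
\int\frac{a}{|1+U|^2+a}\le\Psi(U),\qquad U\in\mathcal{U}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\prod_j\frac{z-\alpha_j}{z-\alpha_j'}=1+F_1/z+\mathcal{O}(|z|^{-2})$ have real coefficients. Integrating factor by factor gives $\int\log|F|^2=\sum_j(|\re\alpha_j|-|\re\alpha_j'|)$. Since $F_1=\sum_j\re(\alpha_j'-\alpha_j)$, we obtain Bode's formula
\begin{equation}\label{eq:bode}
\int\log|F|^2-F_1=2\sum_j(\re\alpha_j)^+-2\sum_j(\re\alpha_j')^+ .
\end{equation}
For $U\in\mathcal{U}$, closing the contour in $\Cp$ gives $\int2\re U=\lim_{z\to\infty}zU(z)$.

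Apply \eqref{eq:bode} to
\[
F=\frac{g_nd_n}{s-z}=1+U_n+\frac{\gamma g_n}{s-z}.
\]
Here $F_1=\int2\re U_n$, and $|F|^2=|1+U_n|^2+a$ by \eqref{eq:kalman}. In $\Cp$, the only zero of $F$ is $\kappa_n$ and the only pole is $s$, and both are simple. Hence $\Psi(U_n)=2k_n$.

For $F=1+U$, \eqref{eq:bode} gives $\int\log|1+U|^2\ge\int2\re U$. Thus $\Psi(U)\ge\int\log(1+a/|1+U|^2)$, and \eqref{eq:Psilow} follows from $\log(1+t)\ge t/(1+t)$.

It remains to bound $\kappa_n$. The logarithm lies below its tangent at $1+a$, and $a/(1+a)=2\gamma/(b^2+\omega^2)$. Together with Poisson's formula, this gives
\[
\Psi(U)\le\int\Big(\log(1+a)-\frac{2a\re U}{1+a}+|U|^2\Big)=b-s-\frac{2\gamma}{b}U(b)+\|U\|_2^2 .
\]
Cauchy's formula yields $|U(b)|\le\|U\|_2/\sqrt{2b}$. Using $2\gamma\le b^2$ and \eqref{eq:L2}, we find
\[
2k_n<b-s+\frac{k_n}2\sqrt{\frac b{\kappa_n}}+\frac{k_n}2 .
\]
If $\kappa_n\ge b$, the right side is at most $2k_n$, which is impossible.
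\end{proof}

The bounds \eqref{eq:L2} do not prevent $|1+U_n|^2+a$ from being very small at high frequencies, where the derivative of $\Psi$ would be large. The following estimate excludes this.

\begin{lemma}\label{l:point}
On the imaginary axis, $|U_n|^2\le10a$.
\end{lemma}

\begin{proof}
\emph{Step 1: $L$ is similar to a symmetric matrix.}
Set $\Gamma=\int H^{-1}$. On the imaginary axis, $H$ is complex symmetric with positive definite real part, and hence so is $H^{-1}=\mathcal{O}(|z|^{-2})$. Therefore $\Gamma=\int\re H^{-1}$ is real, symmetric and positive definite.

Let $F$ be a scalar rational function that is bounded on $\Cp$. By Lemma~\ref{l:fact}(iv), the function
\[
(F(z)-F(L))H(z)^{-1}=(F(z)-F(L))(L-z)^{-1}C(z)^{-1}
\]
has no poles in $\Cp$. Its integral vanishes, so
\begin{equation}\label{eq:calc}
F(L)\Gamma=\int FH^{-1}.
\end{equation}
The right side is symmetric. For $F=1/(z+1)$, this implies $L\Gamma=\Gamma L^\top$. Hence $\tilde L=\Gamma^{-1/2}L\Gamma^{1/2}$ is a real symmetric matrix. Each eigenvalue $\ell$ is positive and makes $H(\ell)$ singular. By Lemmas~\ref{l:fact}(iii) and~\ref{l:bode}, $H(\ell)$ is positive definite for $0<\ell\le s$ and negative definite for $\ell\ge b$. So the spectrum of $\tilde L$ lies in $(s,b)$.

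We have $U_n=-(\Gamma^{1/2}\one)^\top(\tilde L-s)(z+\tilde L)^{-1}\Gamma^{-1/2}e_n$. On the imaginary axis, the spectral norm of $(z+\tilde L)^{-1}$ is at most $p^{-1/2}$. Therefore
\begin{equation}\label{eq:two}
p\,|U_n|^2\le\big(\one^\top K^2\Gamma\one\big)\big(e_n^\top\Gamma^{-1}e_n\big).
\end{equation}

\emph{Step 2: the first factor is at most $2\gamma/b$.}
Let $\Sigma=\sum_jp/d_j$, which has positive real part on the imaginary axis. The Sherman--Morrison formula gives $p\,\one^\top H^{-1}\one=\Sigma/(1+\Sigma)$, and this number lies within distance $1/2$ of $1/2$. Apply \eqref{eq:calc} to $F=(z^2-s^2)/(z+b)^2$. Since $\int(z+b)^{-2}=0$,
\[
\one^\top F(L)\Gamma\one=\int\frac1{(z+b)^2}\Big(\frac12-\frac{\Sigma}{1+\Sigma}\Big)\le\frac12\int\frac1{b^2+\omega^2}=\frac1{4b}.
\]
For $\ell\in(s,b)$, we have $F(\ell)>0$ and
\[
\frac{(\ell-s)^2}{F(\ell)}=(\ell+b)^2\,\frac{\ell-s}{\ell+s}\le4b^2\,\frac{b-s}{b+s}\le4(b^2-s^2)=8\gamma .
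\]
The spectral theorem for $\tilde L$ now gives $\one^\top K^2\Gamma\one\le2\gamma/b$.

\emph{Step 3: the second factor is at most $10b$.}
Fix $x\in\R^N$ and set $\xi=H^{-1}x$ on the imaginary axis. Then $x_n=d_n\xi_n+p\,\one^\top\xi$ and
\[
x^\top(\re H^{-1})x=\re(\xi^*H\xi)\ge(\re d_n)|\xi_n|^2+p\,|\one^\top\xi|^2 .
\]
By the Cauchy--Schwarz inequality,
\[
x_n^2\le\Big(p+\frac{|d_n|^2}{\re d_n}\Big)\,x^\top(\re H^{-1})x .
\]
By \eqref{eq:kalman}, the bracket is at most $p+|g_nd_n|^2\le(b^2+\omega^2)(1+|1+U_n|^2)$.

The weight $\varrho=2b/(b^2+\omega^2)$ satisfies $\int\varrho=1$ and $\varrho\le2/b$. Since $\|U_n\|_2^2\le b/2$, we have $\int\varrho|U_n|^2\le1$, and hence $\int\varrho|1+U_n|^2\le4$. Jensen's inequality yields
\[
x^\top\Gamma x\ge\frac{x_n^2}{2b}\int\frac{\varrho}{1+|1+U_n|^2}\ge\frac{x_n^2}{10b}.
\]
Choosing $x=\Gamma^{-1}e_n$ gives $e_n^\top\Gamma^{-1}e_n\le10b$. By \eqref{eq:two}, we conclude that $p|U_n|^2\le20\gamma$, as claimed.
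\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sym}]
We first show that all $k_n$ are equal. Suppose that $k_n>k_j$. For $\tau\in[0,1]$, set
\[
U^\tau=(1-\tau)U_j+\tau U_n,\quad \psi(\tau)=\tfrac12\Psi(U^\tau),\quad \bar\psi(\tau)=\big((1-\tau)\sqrt{k_j}+\tau\sqrt{k_n}\big)^2 .
\]
By Lemma~\ref{l:bode}, $\psi$ and $\bar\psi$ agree at $\tau=0$ and $\tau=1$. By \eqref{eq:L2}, Lemma~\ref{l:point} and the triangle inequality, $\|U^\tau\|_2^2\le\bar\psi(\tau)/2$ and $|U^\tau|^2\le10a$.

With $D=|1+U^\tau|^2+a$ and $Z=(1+U^\tau)/D-1$, we have
\[
\psi'(\tau)=\re\int\bar Z\,(U_n-U_j).
\]
Differentiation under the integral is allowed, because this integrand is bounded by a multiple of $1/(1+\omega^2)$ uniformly in $\tau$. Expanding the square gives
\[
|Z|^2=\frac{a+|U^\tau|^2}{D}-\frac a{D^2}\le\frac aD+|U^\tau|^2\Big(\frac1D-\frac1{10D^2}\Big)\le\frac aD+\frac52|U^\tau|^2 .
\]
By \eqref{eq:Psilow}, it follows that $\|Z\|_2^2\le2\psi+\frac54\bar\psi$. At any $\tau$ with $\psi(\tau)=\bar\psi(\tau)$, \eqref{eq:L2} therefore yields
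\[
\psi'\le\sqrt{\tfrac{13}4\bar\psi}\,\big(\sqrt{k_n}-\sqrt{k_j}\big)<2\sqrt{\bar\psi}\,\big(\sqrt{k_n}-\sqrt{k_j}\big)=\bar\psi' .
\]
So $\bar\psi-\psi$ has a positive derivative at each of its zeros. It can thus have at most one zero in $[0,1]$, a contradiction.

Hence all $\kappa_n$ equal some $\kappa>0$. For $x\perp\one$, we then have $E=0$ in Lemma~\ref{l:energy}. By \eqref{eq:energy}, $Gx=x/(z+\kappa)$, that is, $Lx=\kappa x$. Therefore $L=\kappa-\xi\one^\top$ for some $\xi\in\R^N$. The number $M=\kappa-\one^\top\xi$ is an eigenvalue of $L$, so it is positive, and
\[
h_n=\frac1{z+M},\qquad g_n=\frac1{z+\kappa}\Big(1+\frac{\xi_n}{z+M}\Big).
\]
The equation $d_n(\kappa)=0$ reads $\gamma g_n(\kappa)=(\kappa^2-s^2)/(\kappa+M)$. It shows that $\xi_n$ does not depend on $n$. Hence $L=M\Pi+\kappa(1-\Pi)$.
\end{proof}

\appendix
\section{Remaining Proofs}

\subsection{Proofs for Section~\ref{s:comp}}\label{a:comp}

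We return to general $\lambda>0$, for which \eqref{eq:rel} and \eqref{eq:FOC} hold as displayed.

\begin{proof}[Proof of Proposition~\ref{p:order}]
By \eqref{eq:rel}, $m=m_{N+\vartheta}$. The first ordering follows because $m_q$ is strictly decreasing in $q$ and $1<\vartheta<N$. In all three models,
\[
\frac1{M_{rate}M_{aim}}=\frac1{M_{rate}}+\frac{\lambda\beta}{\gamma}\,\tilde q .
\]
Here $\tilde q=2N$ for the planner and $\tilde q=N+1$ in the open-loop equilibrium. By \eqref{eq:aim}, the closed-loop value of $\tilde q$ lies strictly between these, which gives the second ordering. It tends to $N+1$ as $\beta\to\infty$, so $M_{aim}/M_{aim}^{\OL}\to m_{N+1}/m>1$.
\end{proof}

For the two theorems, define
\[
f=\I_0^*(\mu-\gamma x_0),\qquad A_q=\gamma\I_0^*\I_0+\lambda q,\qquad \langle X,Y\rangle_{(q)}=\langle A_q^{-1}X,Y\rangle,
\]
with associated norm $\|\cdot\|_{(q)}$. Note that $f\ne0$, since $\I_0^*$ is injective.

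\begin{lemma}\label{l:q}
Inequality \eqref{eq:disc} also holds for $\langle\cdot,\cdot\rangle_{(q)}$ and $\|\cdot\|_{(q)}$, for every $q>0$. In particular,
\begin{equation}\label{eq:eta}
\|R^*X\|_{(q)}^2\le\eta\,\langle R^*X,X\rangle_{(q)},\qquad \eta:=\frac{k-c}{c+s}=\frac{(N-1)(1-r)}{1+(N-1)r}<N-1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:res}, $B=1-m_q\I_{m_q}$ has inverse $1+m_q\I_0$ and satisfies $\I_0B=\I_{m_q}$. Moreover,
\[
B^*A_qB=\lambda q+\big(\gamma-\lambda q\,m_q(m_q+\rho)\big)\I_{m_q}^*\I_{m_q}=\lambda q .
\]
Thus $\langle X,Y\rangle_{(q)}=\langle B^*X,B^*Y\rangle/(\lambda q)$. Since $B^*$ commutes with $\I_y^*$, it suffices to apply \eqref{eq:disc} to $B^*X$. The expression for $\eta$ in terms of $r$ follows from \eqref{eq:rel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:welfare}]
If all agents trade at the rate $u$, each obtains
\[
J(u)=J(0)+\langle f,u\rangle-\tfrac12\langle A_{2N}u,u\rangle .
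\]
The planner's problem is strictly concave and symmetric, so $u^{\CP}=A_{2N}^{-1}f$ and $J^{\CP}-J(u)=\frac12\|f-A_{2N}u\|_{(2N)}^2$. The open-loop equilibrium is the unique solution of \eqref{eq:FOC} with $R=0$, so $A_{N+1}u^{\OL}=f$. The closed-loop rate, which we now denote by $u$, solves $(A_{N+1}+\lambda R^*)u=f$. Neither rate is zero.

Set $X=u^{\OL}-u=\lambda A_{N+1}^{-1}R^*u$, and note that $f-A_{2N}u=\lambda(R^*u-(N-1)u)$. Concavity of $J$ and \eqref{eq:eta} give
\begin{align*}
J^{\OL}-J^{\CL}\le\langle f-A_{2N}u,X\rangle&=\lambda^2\big\langle R^*u-(N-1)u,R^*u\big\rangle_{(N+1)}\\
&\le\lambda^2\Big(1-\frac{N-1}{\eta}\Big)\|R^*u\|_{(N+1)}^2 .
\end{align*}
This is strictly negative, because $R^*$ is injective.

Next, \eqref{eq:eta} implies $\|R^*u\|_{(2N)}\le\eta\|u\|_{(2N)}$. The operator $\lambda A_{N+1}^{-1}$ commutes with $A_{2N}$, so its norm with respect to $\|\cdot\|_{(2N)}$ is at most $1/(N+1)$. Hence
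\begin{align*}
J^{\CP}-J^{\CL}&\ge\frac{\lambda^2}2(N-1-\eta)^2\|u\|_{(2N)}^2>0,\\
J^{\CP}-J^{\OL}&=\frac{\lambda^2}2(N-1)^2\|u+X\|_{(2N)}^2\le\frac{\lambda^2}2(N-1)^2\Big(1+\frac\eta{N+1}\Big)^2\|u\|_{(2N)}^2 .
\end{align*}
The ratio of the two losses is therefore at least the square of
\[
\frac{1-\eta/(N-1)}{1+\eta/(N+1)}=\frac{(N+1)r}{2+(N-1)r}.
\]
This number exceeds $2/3$ if and only if $r>4/(N+5)$. The latter holds because
\[
(N+5)^3\,\Phi\Big(\frac4{N+5}\Big)\le-N(9N^2-25N+35)-5<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mf}]
In this proof, $A_q$ and $m_q$ are defined with $\lambda$, whereas $r,m,k,c,\vartheta,\eta$ and $R$ belong to the game with impact $\lambda/N$. The representative agent's problem is concave, with first-order condition $\gamma\I_0^*\I_0\dot\varphi+\lambda u^\infty=f$. So the unique mean-field equilibrium is $u^\infty=A_1^{-1}f\ne0$.

By \eqref{eq:FOC}, $(A_1+\lambda T_N)u_N^{\CL}=f$ with $T_N=(1+R^*)/N$. Thus
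\begin{equation}\label{eq:err}
u_N^{\CL}-u^\infty=-\lambda(A_1+\lambda T_N)^{-1}T_Nu^\infty .
\end{equation}
By \eqref{eq:disc} and the Lax--Milgram theorem, $\lambda(A_1+\lambda T_N)^{-1}$ exists and has norm at most one. Moreover, $\|T_N\|\le(1+\eta)/N=1/(1+(N-1)r)$. With $t=\sqrt N$,
\[
\Phi\Big(\frac1{t+1}\Big)\le\frac{t^3+2t^2-1}{(t+1)^2}-2t+1<1-t<0 .
\]
Hence $r>1/(t+1)$ and $\|T_N\|<N^{-1/2}$, which proves the closed-loop bound. The open-loop bound follows in the same way with $T_N=1/N$.

Now let $N\to\infty$. By \eqref{eq:rel}, $\vartheta\le1+\eta<\sqrt N$ and $\gamma=\lambda m(m+\rho)(1+\vartheta/N)$, so $m\to m_1$. By \eqref{eq:mk}, $k\to\infty$, and therefore $r=(m+s)/(k+s)\to0$. It follows that $k/\sqrt N\to\sqrt{\gamma/(2\lambda)}$ and $c\to m_1$. The map $y\mapsto\I_y$ is norm continuous by \eqref{eq:res}. Hence $\sqrt N\,T_N\to\sqrt{\gamma/(2\lambda)}\,\I_{m_1}^*$ in norm, and \eqref{eq:err} gives
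\[
\sqrt N\,(u_N^{\CL}-u^\infty)\longrightarrow-\sqrt{\gamma\lambda/2}\;A_1^{-1}\I_{m_1}^*u^\infty\ne0 .
\]
For every $N$, the value of a common rate $u$ is $J(u)=J(0)+\langle f,u\rangle-\frac12\langle A_2u,u\rangle$, and $J^\infty=J(u^\infty)$. The gradient of $J$ at $u^\infty$ is $-\lambda u^\infty$. Thus $J_N^{\OL}-J^\infty=\mathcal{O}(1/N)$ and
\[
\sqrt N\,(J_N^{\CL}-J^\infty)\longrightarrow\lambda\sqrt{\gamma\lambda/2}\;\langle\I_{m_1}^*u^\infty,u^\infty\rangle_{(1)} .
\]
This limit is strictly positive by Lemma~\ref{l:q} and the injectivity of $\I_{m_1}^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:example}}\label{a:example}

Here $s^2=1/(N-1)$, and we take $\zeta=0$. By Lemma~\ref{l:foc}, it suffices to find an asymmetric admissible $K=L-s$ for which all $\delta_n$ vanish.

We use five parameters: $\ell_1,\ell_2,\kappa,\chi>0$ with $\ell_1\ne\ell_2$, and $\alpha\in\R$. Write $Y=x_2+\dots+x_N$. Let $L$ act as multiplication by $\kappa$ on $\{x_1=Y=0\}$. On the complementary plane $\{x_2=\dots=x_N\}$, with coordinates $(x_1,Y)$, let it act by
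\[
\begin{pmatrix}\alpha_1&-\chi_1\\-\chi&\alpha\end{pmatrix},\qquad \alpha_1=\ell_1+\ell_2-\alpha,\qquad \chi_1=\frac{\alpha\alpha_1-\ell_1\ell_2}{\chi}.
\]
This block has eigenvalues $\ell_1,\ell_2$ and eigenvectors $(\alpha-\ell_i,\chi)$. So $L$ is diagonalizable and $K$ is admissible. With $D=(z+\ell_1)(z+\ell_2)$, we have $g_1=(z+\alpha)/D$ and $h_1=(z+\alpha+\chi)/D$. For $n\ge2$,
\[
g_n=\frac{1-s^2}{z+\kappa}+s^2\,\frac{z+\alpha_1}{D},\qquad h_n=\frac{z+\alpha_1+\chi_1}{D}.
\]
Set $\theta=h_2/g_2$. By \eqref{eq:mode}, all $\delta_n$ vanish if the following five equations hold:
\begin{align*}
\alpha^2-\ell_i^2&=(\ell_i^2-s^2)(\alpha^2-\ell_i^2+\alpha\chi), && i=1,2,\\
2s^2\chi&=(\ell_i^2-s^2)\big(\alpha-\ell_i+\chi+s^2\chi\,\theta(\ell_i)\big), && i=1,2,\\
2&=(\kappa^2-s^2)\,\theta(\kappa).
\end{align*}

Regard $s$ as a real parameter. Substitute $\ell_1=s\hat\ell$ and $\alpha=s\hat\alpha$, and divide the two equations with $i=1$ by $s^2$. For positive $\hat\ell,\ell_2,\kappa,\chi$, the quantities $s\theta(\ell_1)$, $\theta(\ell_2)$ and $\theta(\kappa)$ extend smoothly to $s=0$, where $\theta(\kappa)=2$. At $s=0$, the system becomes
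\[
\kappa^2=1,\qquad \ell_2^4=\ell_2^2,\qquad \ell_2^2(\chi-\ell_2)=0,\qquad (\hat\ell^2-3)\chi=0,\qquad \hat\alpha^2=\hat\ell^2 .
\]
One solution is $\kappa=\ell_2=\chi=1$, $\hat\ell=\sqrt3$, $\hat\alpha=-\sqrt3$. At this point, the Jacobian with respect to $(\kappa,\ell_2,\chi,\hat\ell,\hat\alpha)$ is triangular with nonzero diagonal. The implicit function theorem provides a nearby solution for all small $s>0$, and hence for all large $N$.

For this solution, $g_1$ vanishes at $-\alpha>0$. For an admissible rule that is symmetric across agents, $g_1$ is positive on $(0,\infty)$ by the formula in the proof of Lemma~\ref{l:cubic}. The rule is therefore asymmetric. \qed

\end{document}
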